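\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\D{\,\mathrm{d}}
\def\E{\mathcal{E}}
\def\T{\mathcal{T}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Dimension-free bounds for the curvature at the origin of locally supported isotropic positive definite kernels on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $a_d^c$ be the infimum of $-\psi''(0)$ over the isotropic correlation functions $\psi$ on the sphere $\SS^d$ that vanish from geodesic distance $c$ onwards. Gneiting asked for its value, and Arafat, Gregori and Porcu gave lower bounds for large $c$. We determine $a_d^c$ up to an additive error below $0.62$, for every $d\ge2$ and every $c\in(0,\pi]$. If $d\sigma$ denotes the first Dirichlet eigenvalue of the cap of radius $c/2$, then $\sigma-(\sqrt5-1)/2\le a_d^c\le\sigma$. The constant improves to $1/2$ when $d\le14$ or $\cos(c/2)\ge1/9$, and the error $1/2$ occurs at $c=\pi$. We deduce explicit bounds for $d=2,3$ and, for fixed $c<\pi$, an expansion of $a_d^c$ as $d\to\infty$ with bounded remainder.
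\end{abstract}

\section{Introduction}

Isotropic positive definite functions on spheres were characterized in \cite{schoenberg}. The survey \cite{gneiting} describes their role in approximation theory and spatial statistics, and its supplement \cite{gneitingsupp} lists open problems. Problem 3 of that list asks for the least curvature at the origin, $a_d^c$, of a correlation function on $\SS^d$ that vanishes from distance $c$ onwards. The question comes from data assimilation, where such functions are used to taper covariance estimates.

The Euclidean version was solved in \cite{bohman} on the line and in \cite{ehm} in all dimensions. The minimizer is the self-convolution of the first Dirichlet eigenfunction of the ball of radius $c/2$, a kernel that already appears in \cite{yudin}. The version for the Jacobi transform with hyperbolic weight was solved in \cite{gi}. In these settings the transform of the kernel is an entire function that is non-negative on the whole real line. On the sphere it need only be non-negative along an arithmetic progression, and the Euclidean proofs of the lower bound do not apply.

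The closest earlier work is \cite{agp}, which gives lower bounds for $c\ge\arccos(1/\sqrt{d+1})$ by keeping only the condition $\psi(c)=0$. For $d=2$ and $c=\pi/2$, the bounds recorded there are $1\le a_2^c\le4.69$. For fixed $c$, the gap between them grows linearly with $d$.

This paper reduces the gap to an absolute constant. Let $d\ge2$, and let $d\sigma$ be the first Dirichlet eigenvalue of the cap of radius $c/2$ in $\SS^d$. We prove that
\[
\max\bigl\{1,\sqrt{\sigma(\sigma-1)}\bigr\}\le a_d^c\le\sigma,\qquad 0<c<\pi .
\]
The two sides never differ by more than $(\sqrt5-1)/2$, while $\sigma$ tends to infinity as $c\to0$, and also as $d\to\infty$ for fixed $c<\pi$. In the example above, a refinement gives $4.09<a_2^c<4.53$. We do not determine the exact value of $a_d^c$ for $c<\pi$.

Our proof replaces squares by shifted products $G(x-\frac12)G(x+\frac12)$. Pairing zeros at neighbouring integers is classical in discrete moment problems, see \cite[Ch.~VIII]{kn} and \cite{pyy}. The relaxation to polynomials $V(x)V(x-1)$ is used in \cite[Sec.~7]{ikls}. We add two ingredients. The first is a decomposition of even entire functions into shifted products with control of the exponential type. The second is an identity that turns the curvature of a shifted product into a quotient of weighted Dirichlet integrals on the cap.

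Section \ref{sec2} fixes the notation and proves these two ingredients. Section \ref{sec3} states the problem and proves the main bounds. Section \ref{sec4} makes them explicit in dimensions two and three and in high dimensions.

\section{The class $\Psi_d^c$ and entire functions of exponential type}\label{sec2}

Throughout, $d\ge2$ is an integer and $\lambda:=(d-1)/2$. The class $\Psi_d$ consists of the continuous $\psi\colon[0,\pi]\to\RR$ with $\psi(0)=1$ for which $\psi(\arccos\langle\xi,\eta\rangle)$ is a positive definite kernel on $\SS^d$. For $c\in(0,\pi]$, its members that vanish on $[c,\pi]$ form the class $\Psi_d^c$. With $C_n^\lambda$ the Gegenbauer polynomials, put
\[
\varphi_{n,d}(\theta):=\frac{C_n^\lambda(\cos\theta)}{C_n^\lambda(1)},\qquad w(\theta):=\sin^{2\lambda}\theta,\qquad x_n:=n+\lambda,\qquad \nu_n:=x_n^2-\lambda^2 .
\]
The radial Laplacian is $\Delta f=(wf')'/w$, and $-\Delta\varphi_{n,d}=\nu_n\varphi_{n,d}$. The $\varphi_{n,d}$ are an orthogonal basis of $L^2(w\D\theta)$, with
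\begin{equation}\label{mn}
m_{n,d}:=\Bigl(\int_0^\pi\varphi_{n,d}^2\,w\D\theta\Bigr)^{-1}=K_d\,x_nC_n^\lambda(1)=O(n^{d-1})
\end{equation}
for a constant $K_d>0$. Their derivatives are orthogonal too, with squared norms $\nu_n/m_{n,d}$. Since $(C_n^\lambda)'=2\lambda C_{n-1}^{\lambda+1}$, it follows that
\begin{equation}\label{walk}
\varphi_{n,d}'=-\frac{\nu_n}{d}\sin\theta\;\varphi_{n-1,d+2},\qquad m_{n-1,d+2}=\frac{\nu_nm_{n,d}}{d^2}\qquad(n\ge1).
\end{equation}

\begin{theorem}[\cite{schoenberg}]
A function $\psi$ belongs to $\Psi_d$ if and only if $\psi=\sum_{n\ge0}b_{n,d}\varphi_{n,d}$ with $b_{n,d}\ge0$ and $\sum_nb_{n,d}=1$.
\end{theorem}

The numbers $b_{n,d}=m_{n,d}\int_0^\pi\psi\varphi_{n,d}w\D\theta$ are the \emph{$d$-Schoenberg coefficients}. We drop the index $d$ when it is clear from the context.

Each $\varphi_n$ is a convex combination of $1,\cos\theta,\dots,\cos n\theta$ \cite[18.5.11]{dlmf}. Hence $|\varphi_n|\le1$, $|\varphi_n'|\le n$ and $|\varphi_n''|\le-\varphi_n''(0)=\nu_n/d$. Derivatives of $\psi$ at the origin refer to its even extension. If $\psi''(0)$ exists, Fatou's lemma applied to $(1-\psi(\theta))/\theta^2$ gives $\sum\nu_nb_n<\infty$. Conversely, if this sum is finite, the Schoenberg series can be differentiated twice termwise on $[0,\pi]$. Thus
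\begin{equation}\label{curv}
-\psi''(0)=\frac1d\sum_{n=0}^\infty\nu_nb_n,
\end{equation}
where both sides are read as $+\infty$ if $\psi''(0)$ does not exist.

For $R>0$ and a positive integer $M$, let $\E(R,M)$ be the set of even entire functions of exponential type at most $R$ that are real and $O(|x|^{-M})$ on the real axis. For $P\in\E(R,d+2)$, the series
\[
\T_dP:=\sum_{n=0}^\infty m_{n,d}P(x_n)\varphi_{n,d}
\]
converges in $C^1[0,\pi]$. Our first lemma collects two known facts of Paley--Wiener type (compare \cite{koornwinder,cgt}).

\begin{lemma}\label{pw}
Let $c,R\in(0,\pi)$.
\begin{itemize}
\item[{\rm(i)}] If $\psi\in\Psi_d^c$, then $b_n=m_nF(x_n)$ for an even entire function $F$ that is real on $\RR$ and satisfies $F(z)=O(e^{c|\im z|})$.
\item[{\rm(ii)}] If $P\in\E(R,d+2)$, then $\T_dP$ vanishes on $[R,\pi]$.
\end{itemize}
\end{lemma}

\begin{proof}
The Dirichlet--Mehler formula \cite[18.10.1]{dlmf} states that, for $0<\theta<\pi$,
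\[
\varphi_n(\theta)=k_\lambda(\sin\theta)^{1-2\lambda}\int_0^\theta\cos(x_ns)(\cos s-\cos\theta)^{\lambda-1}\D s,
\]
with $k_\lambda$ independent of $n$. So (i) holds with
\[
F(z)=k_\lambda\int_0^c\cos(zs)\int_s^c\psi(\theta)(\cos s-\cos\theta)^{\lambda-1}\sin\theta\D\theta\D s,
\]
because the inner integral is bounded in modulus by $2^\lambda/\lambda$.

For (ii), the classical Paley--Wiener theorem gives $P(x)=\int_0^Rf(s)\cos(xs)\D s$ with $f$ continuous. Let $L=-\Delta+\lambda^2$ on $\SS^d$, and let $\delta$ be the point mass at the pole. As a zonal distribution, $\T_dP$ is a constant multiple of
\[
P(\sqrt L)\delta=\int_0^Rf(s)\cos(s\sqrt L)\delta\D s .
\]
Solutions of $\partial_s^2v+Lv=0$ propagate with speed at most one \cite[Ch.~2]{taylor}, so $\cos(s\sqrt L)\delta$ is supported in $\{\theta\le s\}$. Since $\T_dP$ is continuous, it vanishes on $[R,\pi]$.
\end{proof}

The next lemma is our substitute for a convolution root.

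\begin{lemma}\label{dec}
Let $H\in\E(2R,2M)$ satisfy $H(x_n)>0$ for all $n\ge0$. Suppose that its zeros lie in a set $\{|\re z|\ge\lambda,\ |\im z|\le Y\}$. Then there is a countable family of functions $G_J\in\E(R,M)$ such that, for real $x$,
\[
H(x)=\sum_JG_J(x-\tfrac12)G_J(x+\tfrac12),\qquad\sum_JG_J(x)^2=O\bigl((1+|x|)^{-2M}\bigr).
\]
\end{lemma}

\begin{proof}
The function $H$ is positive on $[0,\lambda]$. It has an even number of zeros, counted with multiplicity, in each interval $(x_n,x_{n+1})$. Its zeros in the right half-plane can therefore be grouped into pairs $\alpha_j\pm\delta_j$, each consisting of two conjugate zeros or of two real zeros from one such interval. Then $\alpha_j\ge\lambda\ge\frac12$ and $-Y^2\le\delta_j^2\le\frac14$, and $p_j:=\alpha_j^2-\delta_j^2$ is positive. Hadamard's theorem, applied to $H(\sqrt z)$, gives $\sum_j1/p_j<\infty$ and
\[
H(z)=H(0)\prod_j\frac{q_j(z)}{p_j^2},\qquad q_j(z):=\bigl((z-\alpha_j)^2-\delta_j^2\bigr)\bigl((z+\alpha_j)^2-\delta_j^2\bigr).
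\]
Put
\[
\kappa_j:=\tfrac14-\delta_j^2\ge0,\qquad e_j:=(4\alpha_j^2-1)\kappa_j\ge0,\qquad g_j(z):=\alpha_j^2-\kappa_j-z^2 .
\]
Comparing coefficients, we find
\begin{align}
g_j(z-\tfrac12)g_j(z+\tfrac12)+e_j&=q_j(z),\label{q1}\\
g_j(z)^2+e_j&=\bigl((z-\alpha_j)^2+\kappa_j\bigr)\bigl((z+\alpha_j)^2+\kappa_j\bigr)-\kappa_j.\label{q2}
\end{align}
Choose $Y_1>0$ with $Y_1^2\ge\kappa_j+|\delta_j|^2$ for all $j$. For real $s$ and $y\ge Y_1$, the triangle inequality gives $|(s+iy)^2-\delta_j^2|\ge s^2+\kappa_j+y^2-Y_1^2$. Together with \eqref{q2}, this yields, for real $x$ and complex $z$,
\begin{equation}\label{q3}
g_j(x)^2+e_j\le|q_j(x+iY_1)|,\qquad|g_j(z)|^2\le(\alpha_j^2+\kappa_j+|z|^2)^2\le\bigl|q_j\bigl(i(|z|+Y_1)\bigr)\bigr|.
\end{equation}

The $\delta_j$ are bounded. Hence $g_j(z)/p_j=1+O(1/p_j)$ locally uniformly in $z$, and $e_j/p_j^2=O(1/p_j)$. For each finite set $J$ of indices, the product
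\[
G_J(z):=\sqrt{H(0)}\,\prod_{j\in J}\frac{\sqrt{e_j}}{p_j}\prod_{j\notin J}\frac{g_j(z)}{p_j}
\]
thus defines an even entire function, real on $\RR$. Whenever $\sum|u_j-1|$ and $\sum|v_j|$ are finite, we have $\prod_j(u_j+v_j)=\sum_J\prod_{j\in J}v_j\prod_{j\notin J}u_j$. With \eqref{q1}, this gives the claimed representation of $H$. With the first bound in \eqref{q3}, it gives
\[
\sum_JG_J(x)^2=H(0)\prod_j\frac{g_j(x)^2+e_j}{p_j^2}\le|H(x+iY_1)|.
\]
The function $z^{2M}H(z)$ has exponential type and is bounded on $\RR$, so it is bounded on every horizontal line \cite[Thm.~6.2.4]{boas}. This proves the decay estimate.

Finally, $|q_j(iy)|\ge\alpha_j^4$ for $y\ge Y_1$. Using this for $j\in J$, and the second bound in \eqref{q3} for $j\notin J$, we get $|G_J(z)|^2\le K_J|H(i(|z|+Y_1))|$ with a constant $K_J$. Hence $G_J$ has type at most $R$.
\end{proof}

We now compute the two moments of a shifted product that enter the curvature. Write
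\[
\tau(\theta):=\tan\frac\theta2,\qquad h(\theta):=1-\tau(\theta)^2=\frac{2\cos\theta}{1+\cos\theta}.
\]

\begin{lemma}\label{id}
Let $0<R<\pi$, $G\in\E(R,d+4)$ and $H(x)=G(x-\frac12)G(x+\frac12)$. There are real functions $U,V\in C^1[0,R]$, with $U(R)=V(R)=0$, such that
\begin{align}
\sum_{n=0}^\infty m_nH(x_n)&=\int_0^R\bigl[hU^2+\lambda\tau'V^2\bigr]w\D\theta,\label{id0}\\
\sum_{n=0}^\infty\nu_nm_nH(x_n)&=\int_0^R\bigl[h(U')^2+(\lambda+1)\tau'(V')^2\bigr]w\D\theta.\label{id1}
\end{align}
\end{lemma}

\begin{proof}
The functions
\[
A(z):=\frac{G(z-\frac12)+G(z+\frac12)}2,\qquad B(z):=\frac{G(z-\frac12)-G(z+\frac12)}{2z}
\]
belong to $\E(R,d+4)$, and $H=A^2-z^2B^2$. Let $U:=\T_dA$ and $V:=\T_dB$. Both vanish on $[R,\pi]$ by Lemma \ref{pw}. Since $x_n^2=\nu_n+\lambda^2$, Parseval's identity gives
\begin{equation}\label{pars}
\sum_nm_nH(x_n)=\int_0^R\bigl[U^2-(V')^2-\lambda^2V^2\bigr]w\D\theta .
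\end{equation}

Put $t=\cos\theta$. We use \eqref{mn} and collect the terms that contain $G(x_n+\frac12)=G(x_{n+1}-\frac12)$. All series converge absolutely, and the value $G(x_0-\frac12)$ drops out, so
\begin{align*}
U-\lambda V&=\frac{K_d}2\sum_{n\ge0}G(x_n+\tfrac12)\bigl[(n+1)C_{n+1}^\lambda(t)+(n+2\lambda)C_n^\lambda(t)\bigr],\\
V'&=-\frac{K_d}2\sin\theta\sum_{n\ge0}G(x_n+\tfrac12)\bigl[(C_{n+1}^\lambda)'(t)-(C_n^\lambda)'(t)\bigr].
\end{align*}
By \cite[Eq.~4.7.28]{szego},
\[
(n+1)C_{n+1}^\lambda=t(C_{n+1}^\lambda)'-(C_n^\lambda)',\qquad(n+2\lambda)C_n^\lambda=(C_{n+1}^\lambda)'-t(C_n^\lambda)' .
\]
The first bracket is therefore $1+t$ times the second. As $\tau=\sin\theta/(1+t)$, we obtain
\[
\tau U=\lambda\tau V-V'.
\]
We square this relation and integrate the cross term by parts, using $(\tau w)'=(\tau'+\lambda(1-\tau^2))w$. The boundary terms vanish, and
\[
\int_0^R\tau^2U^2w\D\theta=\int_0^R\bigl[(V')^2+\lambda^2V^2+\lambda\tau'V^2\bigr]w\D\theta .
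\]
Substitution in \eqref{pars} proves \eqref{id0}.

This argument needs only $G\in\E(R,d+2)$, so it also applies in dimension $d+2$. There $\lambda$ becomes $\lambda+1$, the nodes are $x_1,x_2,\dots$, and the weight is $w\sin^2\theta$. By \eqref{walk}, we have $U'=-d\sin\theta\,\T_{d+2}A$ and $V'=-d\sin\theta\,\T_{d+2}B$. Hence \eqref{id0} in dimension $d+2$, multiplied by $d^2$, is \eqref{id1}.
\end{proof}

\section{Gneiting's curvature problem and uniform bounds}\label{sec3}

\subsection{Statement of the problem}

\begin{problem}[{\cite[Problem 3]{gneitingsupp}}]
Given $d$ and $c\in(0,\pi]$, determine
\[
a_d^c:=\inf_{\psi\in\Psi_d^c}\bigl(-\psi''(0)\bigr).
\]
\end{problem}

Proposition 2 of \cite{agp} gives
\begin{equation}\label{old}
a_d^c\ge\begin{cases}\dfrac1{1-\cos c},&\frac\pi2\le c\le\pi,\\[3mm]
\dfrac{(d+1)\cos c\,(2-\cos c)+1}{(1-\cos c)((d+1)\cos c+1)},&\arccos\frac1{\sqrt{d+1}}\le c\le\frac\pi2 .\end{cases}
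\end{equation}
The upper bound recorded there is the Euclidean value $4j_{(d-2)/2}^2/(dc^2)$, where $j_\alpha$ is the first positive zero of the Bessel function $J_\alpha$. Positive definiteness does not in general transfer from $\RR^d$ to $\SS^d$ when $d$ is even \cite{ge,hz}, and we work on the sphere throughout.

We shall compare $a_d^c$ with eigenvalues. For $0<r\le\pi/2$ and a positive $k\in C^1[0,r]$, let
\[
\Lambda(r;k):=\inf\left\{\frac{\int_0^r(f')^2kw\D\theta}{\int_0^rf^2kw\D\theta}:\ f\in C^1[0,r],\ f(r)=0,\ f\not\equiv0\right\}.
\]
Then $\Lambda(r):=\Lambda(r;1)$ is the first Dirichlet eigenvalue of the cap of radius $r$. It is strictly decreasing in $r$, and $\Lambda(\pi/2)=d$. Its eigenfunction $u$ is positive and decreasing on $[0,r)$ and has a simple zero at $r$. The function $y:=-u'/u\ge0$ satisfies
\begin{equation}\label{ric}
y'+(d-1)y\cot\theta-y^2=\Lambda(r).
\end{equation}

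Lower bounds come from the classical method of Barta \cite{barta}. Let $W=kw$, and let $Z\in C^1[0,r)$ satisfy $Z=O(1/(r-\theta))$. Expanding $\int(f'+Zf)^2W\D\theta\ge0$ and integrating by parts shows that, for a constant $E$,
\begin{equation}\label{barta}
Z'+Z\,\frac{W'}W-Z^2\ge E\ \text{ on }(0,r)\quad\Longrightarrow\quad\Lambda(r;k)\ge E .
\end{equation}

\begin{lemma}\label{eig}
Let $0<r<\pi/2$ and $\sigma:=\Lambda(r)/d$, so that $\sigma>1$. Then:
\begin{itemize}
\item[{\rm(i)}] $\Lambda(r;h)\le\Lambda(r)\le\Lambda(r;\tau')$, and $\Lambda(r;h)$ is continuous in $r$.
\item[{\rm(ii)}] $y\cot\theta\ge\max\{\sigma,\ \cos\theta/(\cos\theta-\cos r)\}$ on $(0,r)$, and $\sigma\ge1/(1-\cos r)$.
\item[{\rm(iii)}] For every $p>1$,
\[
\lambda^2\cot^2r\le\Lambda(r)\le p(d+p-1)+\frac{p(d+2p-2)^2}{4(p-1)}\cot^2r .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\int(u')^2hw=\Lambda(r)\int u^2hw-\int uu'h'w$ and $u'h'\ge0$, which gives the first inequality. The second is \eqref{barta} with $Z=y$, because $\tau'$ is increasing. Continuity follows by dilating test functions, since $(hw)(R\theta/r)/(hw)(\theta)\to1$ uniformly on $(0,r]$ as $R\to r$.

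(ii) The function $v=\cos^\sigma\theta$ satisfies $\Delta v=(\sigma(\sigma-1)\tan^2\theta-d\sigma)v$. Hence
\[
\bigl(wuv\,(y-\sigma\tan\theta)\bigr)'=\bigl(w(uv'-u'v)\bigr)'=\sigma(\sigma-1)\,wuv\tan^2\theta\ge0 .
\]
Integrating from $0$ gives $y\cot\theta\ge\sigma$. Now write $u(\theta)=\Phi(t)$ with $t=\cos\theta$. Then $y\cot\theta=t\Phi'/\Phi$, and the eigenvalue equation reads
\[
(1-t^2)\Phi''=d\,(t\Phi'-\sigma\Phi)\ge0 .
\]
So $\Phi$ is convex. As $\Phi(\cos r)=0$, we get $\Phi'/\Phi\ge1/(t-\cos r)$, which is the other bound on $y\cot\theta$. At $t=1$ the equation gives $\Phi'(1)/\Phi(1)=\sigma$, and the bound on $\sigma$ follows.

(iii) The lower bound is \eqref{barta} with $k=1$ and the constant $Z=\lambda\cot r$. For the upper bound, take $f=(\cos\theta-\cos r)^p$ and put $s=1/(\cos\theta-\cos r)$. Then
\[
-\frac{\Delta f}f=p(d+p-1)+p(d+2p-2)s\cos r-p(p-1)s^2\sin^2r .
\]
It remains to maximize over $s\in\RR$ and to use $\int(f')^2w=-\int f\,\Delta f\,w$.
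\end{proof}

\subsection{Main results}

\begin{proposition}\label{main1}
Let $d\ge2$ and $0<c<\pi$. Then
\[
\frac1d\,\Lambda(c/2;h)\le a_d^c\le\frac1d\,\Lambda(c/2).
\]
\end{proposition}

\begin{proof}
The upper bound is the spherical form of the construction in \cite{bohman,yudin,ehm}. Extend the eigenfunction $u$ of the cap of radius $c/2$ by zero, and normalize it by $\int u^2w=1$. Set $b_n:=m_n(\int u\varphi_nw)^2$. By Parseval's identity, $\sum b_n=1$ and $\sum\nu_nb_n=\int(u')^2w=\Lambda(c/2)$. By the Funk--Hecke formula, $\psi=\sum b_n\varphi_n$ is a multiple of the spherical convolution of $u$ with itself. Hence $\psi\in\Psi_d^c$, and \eqref{curv} gives the bound.

For the lower bound, fix $R\in(c/2,\pi/2)$ with $R/\pi$ irrational. Put $M:=d+4$, $\mu:=\Lambda(R;h)$ and
\[
\mathcal L(P):=\sum_{n=0}^\infty(\nu_n-\mu)m_nP(x_n).
\]
For every $G\in\E(R,M)$, Lemma \ref{id} gives
\begin{multline}\label{pos}
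\mathcal L\bigl(G(\cdot-\tfrac12)G(\cdot+\tfrac12)\bigr)=\int_0^R\bigl[(U')^2-\mu U^2\bigr]hw\D\theta\\
+\int_0^R\bigl[(\lambda+1)(V')^2-\lambda\mu V^2\bigr]\tau'w\D\theta\ge0 .
\end{multline}
Indeed, the first integral is non-negative by the definition of $\mu$, and the second because $\mu\le\Lambda(R;\tau')$.

Let $\psi\in\Psi_d^c$ have finite curvature, and take $F$ from Lemma \ref{pw}. With $\sinc z=(\sin z)/z$ and $0<\varepsilon<(2R-c)/(2M)$, define
\[
F_\varepsilon(z):=F(z)\sinc^{2M}(\varepsilon z)+\varepsilon\sinc^{2M}(Rz/M).
\]
This function belongs to $\E(2R,2M)$. It is positive at each $x_n$, because $F(x_n)\ge0$ and $Rx_n/(M\pi)$ is irrational. After multiplication by $z^{2M}$, the first term is $O(e^{(c+2M\varepsilon)|\im z|})$, while the second has modulus at least $\varepsilon(M/R)^{2M}\sinh^{2M}(R|\im z|/M)$. Since $c+2M\varepsilon<2R$, the zeros of $F_\varepsilon$ lie in a horizontal strip.

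In particular, only finitely many zeros $\zeta$ satisfy $|\re\zeta|<\lambda$. Let $Q$ be the monic polynomial with exactly these zeros, counted with multiplicity. It is a product of factors $z^2-\zeta^2$ with $\zeta^2$ real and of factors $(z^2-\zeta^2)(z^2-\bar\zeta^2)$. In both cases $\re(\zeta^2)<\lambda^2$, so $Q$ is positive and non-decreasing on $[\lambda,\infty)$.

The quotient $H:=F_\varepsilon/Q$ satisfies the hypotheses of Lemma \ref{dec}. We apply \eqref{pos} to each $G_J$ and sum over $J$. The double series converges absolutely, by the Cauchy--Schwarz inequality and the bound on $\sum_JG_J^2$. Thus $\mathcal L(H)\ge0$.

Put $x_*:=\sqrt{\mu+\lambda^2}$. Since $\nu_n-\mu=x_n^2-x_*^2$, we have $(\nu_n-\mu)(Q(x_n)-Q(x_*))\ge0$ for every $n$. As $H(x_n)>0$, it follows that
\[
\mathcal L(F_\varepsilon)=\mathcal L(QH)\ge Q(x_*)\mathcal L(H)\ge0 .
\]
As $\varepsilon\to0$, dominated convergence gives $\sum(\nu_n-\mu)b_n\ge0$. By \eqref{curv}, this says that $-\psi''(0)\ge\Lambda(R;h)/d$. We let $R\downarrow c/2$ and use Lemma \ref{eig}(i).
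\end{proof}

Comparing the two eigenvalues now gives the central result of the paper.

\begin{proposition}\label{main2}
Let $d\ge2$, $0<c\le\pi$ and $\sigma:=\Lambda(c/2)/d$. Then:
\begin{itemize}
\item[{\rm(i)}] If $c<\pi$, then $\max\{1,\sqrt{\sigma(\sigma-1)}\}\le a_d^c\le\sigma$. If $c=\pi$, then $\sigma=1$ and $a_d^c=\frac12$.
\item[{\rm(ii)}] In all cases,
\[
0\le\sigma-a_d^c\le\min\left\{\frac{\sqrt5-1}2,\ \frac{1+3/(2\sigma)}{4\cos^2(c/4)}\right\}.
\]
\item[{\rm(iii)}] If $d\le14$ or $\cos(c/2)\ge1/9$, then $\sigma-a_d^c\le\frac12$.
\end{itemize}
\end{proposition}

\begin{proof}
If $\psi(\pi)=0$, then $\sum(-1)^nb_n=0$. The odd coefficients then have total mass $\frac12$, so $-\psi''(0)\ge\frac12$, with equality for $(1+\cos\theta)/2$. Hence $a_d^\pi=\frac12$, as is implicit in \cite{agp}, and all the assertions hold for $c=\pi$.

From now on let $r:=c/2<\pi/2$. A function $\psi\in\Psi_d^c$ of finite curvature also satisfies $\psi''(\pi)=0$, that is, $\sum(-1)^n\nu_nb_n=0$. Therefore
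\[
\sum_n(\nu_n-d)b_n=2\sum_{n\text{ odd}}(\nu_n-d)b_n\ge0,
\]
and $a_d^c\ge1$. The bound $a_d^c\le\sigma$ is part of Proposition \ref{main1}.

For the remaining bounds we use \eqref{barta} with $W=hw$ and $Z=y-\eta(t)\tan\theta$, where $t=\cos\theta$ and $\eta$ is a smooth function to be chosen. Here $W'/W=(d-1)\cot\theta-\tan\theta/(1+t)$. By \eqref{ric},
\[
Z'+Z\frac{W'}W-Z^2=d(\sigma-\eta)+D\tan^2\theta,
\]
where
\[
D:=\Bigl(2\eta-\frac1{1+t}\Bigr)y\cot\theta-\eta^2-\frac{t\eta}{1+t}+t\,\eta'(t).
\]
Proposition \ref{main1} thus gives the implication
\begin{equation}\label{crit}
D\ge0\ \text{ on }(0,r)\quad\Longrightarrow\quad\sigma-a_d^c\le\max_{\cos r\le t\le1}\eta(t).
\end{equation}
We make three choices of $\eta$, and each time we bound $y\cot\theta$ by Lemma \ref{eig}(ii).

First, take the constant $\eta=\gamma:=\sigma-\sqrt{\sigma(\sigma-1)}$. It lies in $(\frac12,1)$ and satisfies $(2\gamma-1)\sigma=\gamma^2$. Then
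\[
D\ge(2\gamma-1)\sigma-\gamma^2+(\sigma-\gamma)\frac t{1+t}\ge0,
\]
which completes (i). We now have $\sigma-a_d^c\le\min\{\sigma-1,\gamma\}$. The quantity $\gamma=1/(1+\sqrt{1-1/\sigma})$ decreases with $\sigma$, and it equals $\sigma-1$ at $\sigma=(1+\sqrt5)/2$. This proves the first bound in (ii).

The second bound in (ii) is at least $\frac12$ when $\sigma\le\frac32$, and it then follows from $a_d^c\ge1$. When $\sigma>\frac32$, take $\eta=\gamma/(1+t)$, now with $\gamma:=\frac12+\frac3{4\sigma}<1$. Then
\[
(1+t)^2D\ge(2\gamma-1)(1+t)\sigma-\gamma^2-2\gamma t\ge\tfrac32(1+t)-1-2t\ge0 .
\]
Since $1+\cos r=2\cos^2(c/4)$, the implication \eqref{crit} gives the claim.

For (iii), suppose first that $\cos r\ge\frac19$, and take $\eta=\frac12$. Then $y\cot\theta\ge t/(t-\frac19)$, and
\[
4(1+t)D=4t\,y\cot\theta-1-3t\ge\frac{4t^2}{t-\frac19}-1-3t=\frac{(t-\frac13)^2}{t-\frac19}\ge0 .
\]
Suppose finally that $\cos r<\frac19$ and $d\le14$. Then $\cot^2r<\frac1{80}$, and Lemma \ref{eig}(iii) with $p=\frac65$ gives
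\[
\Lambda(r)\le\frac{6d}5+\frac6{25}+\frac3{160}\Bigl(d+\frac25\Bigr)^2\le\frac{3d}2 .
\]
The last inequality reads $2.748\le3$ for $d=2$ and $20.928\le21$ for $d=14$, and it holds in between by convexity. Hence $\sigma-a_d^c\le\frac32-1=\frac12$.
\end{proof}

\begin{remark}\rm
Proposition \ref{main2} strictly improves \eqref{old} at every $c<\pi$ where the latter applies. For $c>\pi/2$, the bound \eqref{old} is less than $1$. For $c=2r\le\pi/2$, it is at most $2/(1-\cos c)=1/\sin^2r$, whereas part (i) and Lemma \ref{eig}(ii) give
\[
a_d^c\ge\frac{\sqrt{\cos r}}{1-\cos r}=\frac{(1+\cos r)\sqrt{\cos r}}{\sin^2r}>\frac{1.4}{\sin^2r}.
\]
\end{remark}

\begin{remark}\rm
For $2\le d\le14$, the maximum of $\sigma-a_d^c$ over $c\in(0,\pi]$ is exactly $\frac12$, and it is attained at the endpoint $c=\pi$. For $d\ge15$, the supremum lies between $\frac12$ and $(\sqrt5-1)/2$, and we do not know whether it equals $\frac12$. Part (i) also shows that $a_d^c\to1$ as $c\uparrow\pi$, so that $a_d^c$ has a jump at $\pi$.
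\end{remark}

\section{On the minimal curvature in low and high dimensions}\label{sec4}

By Proposition \ref{main2}, every estimate for the eigenvalue of a cap is an estimate for $a_d^c$. The eigenvalue estimates in this section use standard arguments. We write $r=c/2$.

\subsection{Dimensions Two and Three}

\begin{proposition}
For every $c\in(0,\pi]$,
\[
\frac{2j_0^2}{c^2}-\frac7{10}\le a_2^c\le\frac{2j_0^2}{c^2}-\frac16,\qquad
\frac{4\pi^2}{3c^2}-\frac56\le a_3^c\le\frac{4\pi^2}{3c^2}-\frac13 .
\]
\end{proposition}

\begin{proof}
For $d=3$ we have $u=\sin(\pi\theta/r)/\sin\theta$ and $\Lambda(r)=\pi^2/r^2-1$. For $d=2$, the substitution $f=g\sqrt{\theta/\sin\theta}$ gives $\int_0^rf^2\sin\theta\D\theta=\int_0^rg^2\theta\D\theta$ and
\[
\int_0^r(f')^2\sin\theta\D\theta=\int_0^r\bigl[(g')^2-vg^2\bigr]\theta\D\theta,\qquad v:=\frac14\Bigl(1+\frac1{\sin^2\theta}-\frac1{\theta^2}\Bigr).
\]
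The Taylor coefficients of $v$ are non-negative, so $\frac13\le v\le\frac12-\pi^{-2}<\frac25$ on $(0,\pi/2]$. The first Dirichlet eigenvalue of the plane disc of radius $r$ is $j_0^2/r^2$. Hence
\begin{equation}\label{s2}
\frac{2j_0^2}{c^2}-\frac15\le\sigma\le\frac{2j_0^2}{c^2}-\frac16 .
\end{equation}
Both claims now follow from Proposition \ref{main2}(ii) and (iii).
\end{proof}

For $d=2$ and $c=\pi/2$, the bounds \eqref{s2} give $4.487<\sigma<4.522$, and Proposition \ref{main2}(ii) gives $\sigma-a_2^c<0.392$. Thus $4.09<a_2^{\pi/2}<4.53$, as stated in the introduction.

\subsection{High Dimensions}

Let $-\omega=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

\begin{proposition}
For every $d\ge2$ and $c=2r\in(0,\pi]$,
\begin{equation}\label{order}
\max\Bigl\{\frac12,\ \frac d{32}\cot^2r\Bigr\}\le a_d^c\le3+2d\cot^2r .
\end{equation}
In particular, for radii $c_d\in(0,\pi]$, the sequence $a_d^{c_d}$ is bounded if and only if $\pi-c_d=O(d^{-1/2})$. For fixed $c\in(0,\pi)$ and $d\to\infty$,
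\begin{equation}\label{airy}
a_d^c=\frac d4\cot^2r+\frac\omega{\sin^2r}\Bigl(\frac{d\cos^2r}4\Bigr)^{1/3}+O(1).
\end{equation}
\end{proposition}

\begin{proof}
For $c=\pi$, \eqref{order} holds because $a_d^\pi=\frac12$. For $c<\pi$, Proposition \ref{main2} gives $\sigma/2\le\max\{1,\sigma-1\}\le a_d^c\le\sigma$. Then \eqref{order} follows from Lemma \ref{eig}(iii) with $p=2$, since $\lambda\ge d/4$.

To prove \eqref{airy}, let $d\ge5$ and put $K:=\lambda(\lambda-1)$ and $\beta:=2\cos r/\sin^3r$. For a test function $f$, the function $g=f\sin^\lambda\theta$ vanishes at $0$ and at $r$. It satisfies $\int f^2w=\int g^2$ and
\[
\int_0^r(f')^2w\D\theta=\int_0^r\Bigl[(g')^2+\Bigl(\frac K{\sin^2\theta}-\lambda^2\Bigr)g^2\Bigr]\D\theta .
\]
Put $s=r-\theta$. By convexity, $\sin^{-2}\theta\ge\sin^{-2}r+\beta s$, and the difference is $O(s^2)$ for $s\le r/2$. The lowest Dirichlet eigenvalue of $-\partial_s^2+K\beta s$ on $(0,\infty)$ is $\omega(K\beta)^{2/3}$. Extending $g$ by zero to $s>r$, we obtain
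\[
\Lambda(r)\ge\frac K{\sin^2r}-\lambda^2+\omega(K\beta)^{2/3}.
\]
For the reverse inequality, take $g=\chi(s)\,\mathrm{Ai}((K\beta)^{1/3}s-\omega)$, where $\chi$ is a fixed smooth function that equals $1$ near $0$ and vanishes for $s\ge r/2$. The cutoff contributes an exponentially small error. The mean of $s^2$ with respect to $g^2\D s$ is $O(K^{-2/3})$. So the reverse inequality holds up to $O(K^{1/3})$. Since $K$ and $\lambda^2$ both equal $d^2/4+O(d)$, the number $\sigma=\Lambda(r)/d$ has the expansion \eqref{airy}. By Proposition \ref{main2}(ii), so does $a_d^c$.
\end{proof}

For fixed $c<\pi$, the lower bounds \eqref{old} stay bounded as $d\to\infty$ wherever they apply, while $a_d^c$ grows linearly. Since $j_\alpha\sim\alpha$, the ratio of the Euclidean value $4j_{(d-2)/2}^2/(dc^2)$ to $a_d^c$ tends to $((\tan r)/r)^2>1$.

\end{document}
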